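# Learning Nonparametric Mixtures under Arbitrary Noise: An Equivalence with Deconvolution at Logarithmic Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider samples from $f=w_1f_1+w_2f_2$, where $f_i=\nu_i*q$, the latent laws $\nu_i$ have disjoint compact supports, and $q$ is a known noise density. For Gaussian noise on the line, Aragam and Tai showed that learning the components takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples. We determine the sample complexity, up to constants in the exponent, in every fixed dimension and for every noise density with a fractional moment and fractional smoothness.

The main result is an equivalence. Up to a polynomial in $1/\varepsilon$, and for worst-case cluster shapes, learning the weights to accuracy $\varepsilon$ is polynomially equivalent to learning the whole latent law to Wasserstein accuracy $1/\log(1/\varepsilon)$. For analytic noise the same holds for the components. For general noise, the components obey a version of this law that is localized in frequency. The lower bound rests on a quantitative Titchmarsh theorem that creates a prescribed gap in the support of a measure.

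It follows that no noise is harder than the Gaussian for the weights. We also characterize the noises for which polynomially many samples suffice, and they include every Student law. Finally, we find linearly separated clusters in high dimension in time $\mathrm{poly}(d)(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$.

## 1 Introduction

A nonparametric mixture describes a population made of a few groups whose shapes are unspecified. In one of the simplest identifiable versions, the groups occupy disjoint regions of a latent space and are observed through additive noise:
$$f=w_1f_1+w_2f_2,\qquad f_i=\nu_i*q,\qquad \nu=w_1\nu_1+w_2\nu_2. \tag{1}$$
The noise may be much wider than the gap, so that $f_1$ and $f_2$ overlap almost completely.

Aragam and Tai [1] proposed learning the $f_i$ as a goal between estimating $f$ and estimating $\nu$. For Gaussian noise on the line they found the unusual complexity $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$. Their proof uses exact Gaussian identities. It does not say where the double logarithm comes from, whether the hardness belongs to the mixture or to the Gaussian, or whether other noises are worse.

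One principle answers all three questions:

> Separating a mixture to accuracy $\varepsilon$ costs as much as deconvolving it to accuracy $1/\log(1/\varepsilon)$.

For example, Gaussian deconvolution of a compactly supported law to accuracy $\eta$ takes $(1/\eta)^{\Theta(1/\eta)}$ samples [18]. Substituting $\eta=1/\log(1/\varepsilon)$ gives the bound of [1]. We prove the principle by reductions in both directions, with no assumption on the zeros or the monotonicity of the Fourier transform of the noise. It bears on both applications that motivated [1].

**Nonparametric clustering.** The functions $w_if_i$ determine the Bayes partition. We learn them at the optimal worst-case cost for clusters of any shape and with any fixed gap.

**Latent variable models.** The super-polynomial barrier depends on the noise. It disappears when Gaussian noise is replaced by Student noise with any fixed number of degrees of freedom, although deconvolution remains exponentially hard.

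### 1.1 Problem Definition

Let $B$ be the closed unit ball of $\mathbb R^d$. All latent laws are supported in $B$, which is a matter of rescaling. Write $\hat\mu(z)=\int e^{iz\cdot x}d\mu(x)$ and $\varphi=\hat q$. We assume that, for some $A\ge1$ and $0<\alpha\le1$,
$$\int|x|^\alpha q(x)\,dx\le A,\qquad \|q(\cdot-h)-q\|_1\le A|h|^\alpha\quad\text{for all }h. \tag{N}$$
This ensures that $f$ itself can be learned from polynomially many samples. It holds for the Gaussian, Laplace, uniform, Student and stable laws, and it allows $\varphi$ to vanish on open sets. Algorithms may evaluate $\varphi$.

### 1.2 Separation Assumptions

Fix disjoint compact sets $K_1,K_2\subset B$, and let $\nu_i$ be any probability measure on $K_i$. The upper bounds need nothing more. The lower bounds use the following condition.

**(G)** If $d=1$, both sets have nonempty interior. If $d\ge2$, some bounded open set $\Omega$ meets $\operatorname{int}K_1$ and satisfies $\partial\Omega\subset\operatorname{int}K_2$.

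Any two disjoint intervals satisfy (G), and so does a ball inside a shell. Unknown regions are treated in Theorems 5 and 6.

### 1.3 Learning Goal

We compare three sample complexities. Each is the least $n$ for which some estimator succeeds with probability $0.99$ for every law in the model.

- *Weights*, $n_w(\varepsilon)$: estimate $w_1$ to within $\varepsilon$.
- *Components*, $n_f(\varepsilon)$: given $w_1,w_2\ge\varepsilon$, estimate each $f_i$ to within $\varepsilon$ in $L^1$.
- *Deconvolution*, $n_{\rm dec}(\eta)$: estimate an arbitrary law $\nu$ on $B$ to within $\eta$ in the Wasserstein distance $W_1$.

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend on $d$, $q$ and the regions. The notation $\asymp$ means equality up to such constants, for all sufficiently small $\varepsilon$.

## 2 Related Work

| Setting | Samples | Source |
|---|---|---|
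| Gaussian, two distant intervals, components | $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ | [1] |
| Gaussian, fixed $d$, masses of separated blocks | the same | [14] |
| Any noise, fixed $d$, weights | $\big(\varepsilon^{-1}n_{\rm dec}(1/\log(1/\varepsilon))\big)^{\Theta(1)}$ | Theorem 1 |
| Analytic noise, fixed $d$, components | $n_{\rm dec}(1/\log(1/\varepsilon))^{\Theta(1)}$ | Theorem 1 |
| Growing $d$, unknown separating hyperplane, weights | $d^2(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ | Theorem 6 |

**Mixture Models.** Identifiability and consistency under separation are studied in [3, 4]. The closest works are [1] and the paper of Nguyen, Le, Bariletto and Ho [14]. The latter obtains the sharp rate $n^{-\Theta(1/\log\log n)}$ for local features of the latent law in fixed dimension. It also shows that any good density fit can be cut along the gaps, and our upper bound follows this pattern. Nearly polynomial Bayesian rates appear in [19]. These rate results concern Gaussian kernels.

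**Deconvolution.** The classical theory assumes that $|\varphi|$ decays regularly [6, 10, 15], and [5] allows structured zeros. Meister [13] used analytic continuation from a neighbourhood of the origin to deconvolve compactly supported densities. The same idea underlies Corollary 4(a). We know of no earlier reduction from deconvolution to the separation of a mixture.

**Techniques.** The duality between two-point lower bounds and linear estimators goes back to Donoho and Liu [9]; see also [17]. Lemma 9 adapts Demailly's approximation of plurisubharmonic functions [8]. Proposition 12 is modelled on Titchmarsh's convolution theorem and on duality proofs that fundamental solutions exist [11]. The search in Theorem 6 is a form of filtered principal component analysis [7].

## 3 Our Results

Call the noise *analytic* if $|\varphi(\xi)|\le Ce^{-c|\xi|}$.

**Theorem 1.** *Under (N) and (G),*
$$\log n_w(\varepsilon)\asymp\log\frac1\varepsilon+\log n_{\rm dec}\Big(\frac1{\log(1/\varepsilon)}\Big).$$
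*If the noise is also analytic, then*
$$\log n_f(\varepsilon)\asymp\log n_w(\varepsilon)\asymp\log n_{\rm dec}\Big(\frac1{\log(1/\varepsilon)}\Big).$$

Under rough noise, the components also contain high frequencies. To account for these, define the *visibility* of a complex measure $\mu$ by
$$V(\mu)=\sup_{\xi\in\mathbb R^d}|\hat\mu(\xi)\varphi(\xi)|.$$
For $t\in\mathbb R^d$ and $m\ge1$, put
$$\Lambda_t(m)=\sup\Big\{\log\frac1{V(\mu)}:\ \operatorname{supp}\mu\subset B,\ \|\mu\|\le1,\ \max_{|\xi-t|\le m}|\hat\mu(\xi)|\ge e^{-m}\Big\}, \tag{2}$$
where $\|\mu\|$ is the total variation norm. This measures how well the noise can hide a measure that is detectable near frequency $t$. Let
$$\Lambda^*(m)=\sup\{\Lambda_t(m):|\varphi(t)|\ge e^{-m}\}.$$

**Theorem 2.** *Assume (N) and (G), and let $m=\log(1/\varepsilon)$. Then*
$$\log n_w(\varepsilon)\asymp\Lambda_0(m),\qquad c\Lambda^*(cm)\le\log n_f(\varepsilon)\le C\Lambda^*(Cm).$$
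*The lower bound on $n_f$ holds even if both weights are known to be $1/2$. The upper bounds hold without (G), and are attained in time polynomial in the sample size.*

This lets us decide when the problem is polynomial. For compact $E\subset B$, let
$$\operatorname{cap}E=\inf_P\ \max_E|P|^{1/\deg P},$$
where $P$ ranges over nonconstant polynomials with maximum modulus $1$ on the unit ball of $\mathbb C^d$. This is the Alexander–Taylor capacity [2]. For $d=1$ it is the logarithmic capacity up to a factor of $2$. Set
$$E(t,L)=\{s\in B:|\varphi(t+Ls)|\ge e^{-L}\}.$$

**Theorem 3.** *Assume (N) and (G).*

*(a) $n_w(\varepsilon)\le\mathrm{poly}(1/\varepsilon)$ if and only if $\liminf_{L\to\infty}\operatorname{cap}E(0,L)>0$.*

*(b) $n_f(\varepsilon)\le\mathrm{poly}(1/\varepsilon)$ if and only if, for some $C$, we have $\operatorname{cap}E(t,L)\ge1/C$ whenever $L\ge C$ and $|\varphi(t)|\ge e^{-L/C}$.*

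**Corollary 4.** *Assume (N), and let $m=\log(1/\varepsilon)$.*

*(a) For every noise, $n_w(\varepsilon)\le(1/\varepsilon)^{C\log\log(1/\varepsilon)}$. The same bound holds for $n_f$ if the noise is analytic or has an exponential moment.*

*(b) If the noise is bounded, then $n_w$ and $n_f$ are polynomial.*

*(c) Suppose that $|\varphi(\xi)|=e^{-\omega(|\xi|)}$ with $\omega$ nondecreasing, and that $K_1,K_2$ have nonempty interiors. Then*
$$\log n_f(\varepsilon)\asymp\log n_w(\varepsilon)\asymp\Psi(m):=\inf_{0<T\le m}\Big\{\omega(T)+m\log\frac{2m}T\Big\}.$$

In (c), the complexity is polynomial exactly when $\omega(T)=O(T)$. This covers the Laplace, logistic and Student laws, and the isotropic stable laws of index at most $1$. For stable laws of index greater than $1$, $\Psi(m)\asymp m\log m$. Index $2$ recovers both main theorems of [1].

**Remark (role of (G)).** Take planar noise with independent Gaussian and Laplace coordinates, and two discs whose projections on the Laplace axis are disjoint. That coordinate alone gives the weights at polynomial cost, while deconvolution is at least as hard as for the Gaussian. So Theorem 1 needs a geometric hypothesis.

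**Remark (role of $\Lambda^*$).** Mix the Cauchy density, in equal parts, with the density proportional to $e^{-x^2/2}\big(1+\sum_{j\ge1}2^{-j}\cos(4^jx)\big)$. Then (N) holds and $\varphi(\xi)\ge e^{-|\xi|}/2$, so $n_w$ is polynomial. However, $\varphi(4^j)\ge c2^{-j}$, and $E(4^j,L)\subset[-2/\sqrt L,2/\sqrt L]$ when $L\asymp j$ is large. By Theorem 3(b), $n_f$ is not polynomial. So $\Lambda^*$ cannot be replaced by $\Lambda_0$ in general.

Neither the regions nor their number need to be known.

**Theorem 5.** *Assume (N) and fix $0<\Delta\le1$. Let $\nu=\sum_{i\le k}w_i\nu_i$, where the supports of the $\nu_i$ are connected and at mutual distance at least $\Delta$. Suppose that every ball of radius $\Delta/100$ centred in $\operatorname{supp}\nu$ has mass at least $\varepsilon=e^{-m}$.*

*Given $\Delta$, $\varepsilon$ and $n\ge e^{C\Lambda^*(Cm)}$ samples, an algorithm running in time $\mathrm{poly}(n)$ finds $k$ and estimates every $w_i$ and $f_i$ to within $\varepsilon$, with probability $0.99$. For $k$ and the weights, $n\ge e^{C\Lambda_0(m)}$ suffices. Here $C$ depends only on $d,q,\Delta$.*

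For a fixed $\nu$, the mass condition holds automatically once $\varepsilon$ is small.

The last result lets the dimension grow. It does not assume (N), and its algorithm may also evaluate two derivatives of $\varphi$.

**Theorem 6.** *Fix $A\ge3$ and $0<\Delta\le1/4$. Suppose that:*

1. *the noise $Z$ satisfies $\mathbb E(u\cdot Z)^4\le A$ for all $u\in B$;*
2. *$w_1,w_2\ge\Delta$, and for an unknown unit vector $v$ and number $b$, we have $v\cdot x\ge b+\Delta$ on $\operatorname{supp}\nu_1$ and $v\cdot x\le b-\Delta$ on $\operatorname{supp}\nu_2$;*
3. *for $i=1,2$, all $u\in B$ and all $s\in\mathbb R$,*
$$\min\{\nu_i(u\cdot x\le s),\ \nu_i(u\cdot x>s)\}\le A\,\nu_i(|u\cdot x-s|\le\Delta/4).$$

*Then an algorithm using $n=d^2(1/\varepsilon)^{C\log\log(1/\varepsilon)}$ samples and $\mathrm{poly}(n)$ time returns, with probability $0.99$, the weights to within $\varepsilon$ and a halfspace that misclassifies latent mass at most $\varepsilon$, up to relabelling. Here $C$ depends only on $A$ and $\Delta$.*

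Condition 3 says that neither component has a gap of its own. It holds with $A=O(1/\Delta)$ whenever the one-dimensional marginals of $\nu_i$ are unimodal, and hence for log-concave $\nu_i$. The dependence on $\varepsilon$ is optimal for Gaussian noise, by Section B.2 applied to two intervals of length $\Delta/4$.

## 4 Proof Overview

### 4.1 Lower Bound

A hard instance of deconvolution gives a measure $\mu$ with tiny visibility. Every multiple $\tau*\mu$ is also nearly invisible, provided $\|\tau\|$ is moderate. We show that some multiple with $\|\tau\|\le e^{O(m)}$ is supported in $K_1\cup K_2$ and gives mass $1$ to $K_1$. Its positive and negative parts yield two indistinguishable mixtures with different weights.

By duality, the only obstruction is a function $h$ that is close to $1$ on $K_1$, close to $0$ on $K_2$, and almost annihilated by convolution with $\mu$. Cutting $h$ off inside $K_2$ gives a compactly supported function that is still almost annihilated. Titchmarsh's theorem forbids exact annihilation, but we need a rate. Dividing by $\hat\mu$ loses too much, because $\hat\mu$ can be tiny at high frequencies.

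We show instead that the tilted measure $e^{-y\cdot x}d\mu(x)$ almost annihilates the same function, at a cost of only $e^{O(|y|)}$. Some tilt with $|y|\le m$ has total integral at least $e^{-O(m)}$ in modulus. Such a measure cannot annihilate a function that is locally close to $1$.

### 4.2 Upper Bound

A linear program finds a law $\tilde\nu$ for which $V(\tilde\nu-\nu)$ is small. By (2), the two Fourier transforms then agree to within $2e^{-m}$ on a ball of radius $m$. Because of the gap, these frequencies determine the mass of each cluster to within $e^{-cm}$.

It remains to see why accuracy $1/m$ in $W_1$ gives this exponential accuracy. Smooth a measure from (2) $m$ times at scale $1/m$. Its norm stays above $e^{-2m}$, so some step loses only a constant factor. After normalization, the measure at that step is a hard instance of deconvolution at accuracy $c/m$.

The two reductions involve different support sizes and different multiples of $m$. We reconcile them by constructing a measure whose Fourier transform behaves like a small power of $|\hat\mu|$.

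## 5 Conclusion

The problem isolated in [1] is deconvolution at logarithmic accuracy, and its double logarithm is the cost of analytic continuation from a small visible spectrum. We have not determined the constants in the exponents or their dependence on the gap. Two other questions remain open: the complexity under anisotropic noise when (G) fails, and efficient $L^1$ estimation of the components in the setting of Theorem 6.

## References

[1] B. Aragam and W. M. Tai. Tight bounds on the hardness of learning simple nonparametric mixtures. COLT 2023. arXiv:2203.15150.

[2] H. Alexander and B. A. Taylor. Comparison of two capacities in $\mathbb C^n$. *Math. Z.* 186, 1984.

[3] B. Aragam, C. Dan, E. Xing and P. Ravikumar. Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Statist.* 48, 2020.

[4] B. Aragam and R. Yang. Model-free estimation of latent structure via multiscale nonparametric maximum likelihood. arXiv:2410.22248.

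[5] D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. arXiv:1907.11024.

[6] R. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *JASA* 83, 1988.

[7] S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.

[8] J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1, 1992.

[9] D. Donoho and R. Liu. Geometrizing rates of convergence, II and III. *Ann. Statist.* 19, 1991.

[10] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1991.

[11] L. Hörmander. *The Analysis of Linear Partial Differential Operators*, I and II. Springer, 1983.

[12] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

[13] A. Meister. Deconvolving compactly supported densities. *Math. Methods Statist.* 16, 2007.

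[14] T. Nguyen, D. Le, N. Bariletto and N. Ho. Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.

[15] X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41, 2013.

[16] T. Ohsawa. On the extension of $L^2$ holomorphic functions II. *Publ. RIMS* 24, 265–275, 1988.

[17] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

[18] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

[19] Y. Zhang, Y. Wei, A. Guha and X. Nguyen. A Bayesian approach to learning mixtures of nonparametric components. Preprint, 2025.

## A Preliminaries

**Notation.** We write $B(t,r)\subset\mathbb R^d$ and $D(t,r)\subset\mathbb C^d$ for closed Euclidean balls, and $S^r$ for the closed $r$-neighbourhood of $S$. A real measure has Jordan decomposition $\sigma=\sigma^+-\sigma^-$. Set
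$$(\mu\star h)(x)=\int h(x+x')\,d\mu(x').$$
If $\mu$ is supported in $aB$, then $|\hat\mu(z)|\le\|\mu\|e^{a|\operatorname{Im}z|}$. Since $|\varphi|$ is even, taking the real or imaginary part of $\mu$ increases neither $\|\mu\|$ nor $V(\mu)$. Condition (N) gives
$$|\varphi(\xi)-\varphi(\xi')|\le2A|\xi-\xi'|^\alpha,\qquad|\varphi(\xi)|\le C|\xi|^{-\alpha}. \tag{3}$$
For the second bound, take $h=\pi\xi/|\xi|^2$.

A *competitor* for $\Lambda_t(m)$ is a measure that satisfies the constraints in (2). Define $\Lambda_t(m;a)$, for $0<a\le1$, by requiring in addition that the support lie in $aB$. These quantities are nondecreasing in $m$. The competitor $e^{-m}\delta_0$ shows that they are at least $m$. No constant below depends on $t$ or $m$.

**Complex Analysis.** Besides the two-constants and three-circles theorems, we use the following results.

- *Paley–Wiener* [11, Theorem 7.3.1]. An entire function is the Fourier transform of a smooth function supported in $aB$ if and only if it is bounded by $C_k(1+|z|)^{-k}e^{a|\operatorname{Im}z|}$ for every $k$.
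- *Poisson majorant* [12, Chapter III]. Let $F\not\equiv0$ be entire on $\mathbb C$, with $|F(z)|\le Ce^{b|\operatorname{Im}z|}$. For $z\notin\mathbb R$, the integral below converges absolutely and
$$\log|F(z)|\le b|\operatorname{Im}z|+P_F(z),\qquad P_F(z)=\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|\log|F(s)|}{|z-s|^2}ds. \tag{4}$$
- *Extension from a point* [16, main theorem]. If $u$ is plurisubharmonic on $\mathbb C^d$ and $u(z_0)>-\infty$, there is an entire $G$ with
$$G(z_0)=e^{u(z_0)},\qquad\int_{\mathbb C^d}\frac{|G|^2e^{-2u}}{(1+|z-z_0|^2)^{d+1}}\le C_d. \tag{5}$$

The five lemmas below are proved in Appendix G.

**Information Theoretic Lower Bounds.**

**Lemma 7.** *If $\operatorname{supp}\mu\subset B$ and $\|\mu\|\le2$, then $V(\mu)\le\|\mu*q\|_1\le CV(\mu)^c$.*

Suppose two laws $\nu^+,\nu^-$ in a model have targets more than $2\varepsilon$ apart. Le Cam's two-point argument shows that the sample complexity satisfies $n(\varepsilon)\ge1/\|(\nu^+-\nu^-)*q\|_1$. Hence
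$$\log\frac1{V(\nu^+-\nu^-)}\le C+C\log n(\varepsilon). \tag{6}$$

**Propagation of Smallness.**

**Lemma 8.** *Let $u$ be plurisubharmonic on $\mathbb C^d$, with $u\le M$ on $D(t,2R)$. For $0<r\le R$,*
$$M-\max_{B(t,r)}u\le C_d\log(2R/r)\Big(M-\max_{D(t,R)}u\Big).$$

Let $\mu$ be a competitor for $\Lambda_t(m)$, and let $0<r\le m$ and $|t'-t|\le m$. Apply the lemma at the origin to $\log|\hat\mu(t'+z)|$ and to $\log|\hat\mu(t+iz)|$, with $R=2m$ and $M=4m$. This gives
$$\max_{B(t',r)}|\hat\mu|\ge e^{-Cm\log(2m/r)},\qquad\max_{y\in B(0,r)}|\hat\mu(t+iy)|\ge e^{-Cm\log(2m/r)}. \tag{7}$$

**Changing Scales.**

**Lemma 9.** *Fix $0<a\le1$. Let $u$ be plurisubharmonic on $\mathbb C^d$ with $u(z)\le a|\operatorname{Im}z|/2$. Let $N\ge0$, and suppose $u(\xi)\le-N$ at every real $\xi$ where $|\varphi(\xi)|\ge e^{-N}$. For each real $\xi_0$ with $u(\xi_0)>-\infty$, there is a measure $\sigma$ on $aB$ with*
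$$\|\sigma\|\le1,\qquad|\hat\sigma(\xi_0)|\ge ce^{u(\xi_0)},\qquad V(\sigma)\le Ce^{-cN}.$$
*The constants depend only on $a,d,A,\alpha$.*

**Lemma 10.** *For fixed $0<a\le1$ and $\kappa\ge1$, we have $\Lambda_t(\kappa m)\le C\Lambda_t(m;a)$ for all $t$ and all $m\ge C$.*

**Tilting.**

**Lemma 11.** *If $\mu,\sigma$ are supported in $RB$, then for all $\xi,y\in\mathbb R^d$,*
$$|\hat\mu(\xi+iy)\,\hat\sigma(\xi)|\le e^{2R|y|}\sup_{\mathbb R^d}|\hat\mu\hat\sigma|.$$

## B Proof for the Lower Bound

### B.1 Construction

The following statement does not involve the noise.

**Proposition 12.** *Under (G), there are $a,C>0$ with the following property. For every $t$, every $m\ge1$ and every competitor $\mu$ for $\Lambda_t(m;a)$, there is a measure $\tau$ with $\|\tau\|\le e^{Cm}$ such that $\sigma=\tau*\mu$ satisfies*
$$\operatorname{supp}\sigma\subset K_1\cup K_2,\qquad\int_{K_1}e^{it\cdot x}d\sigma(x)=1.$$

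*Proof.* **Step 1: geometry.** There are an open set $\Omega\subset B$, a point $x_0\in\Omega\cap\operatorname{int}K_1$ and a unit vector $v$ with
$$\partial\Omega\subset\operatorname{int}K_2\ \cup\ \{x\in\operatorname{int}K_1:v\cdot(x-x_0)>0\}.$$
For $d\ge2$ this is (G), with any $v$. For $d=1$, take an interval with one endpoint in each interior. Put $x_0$ near the endpoint in $K_1$, and let $v$ point towards that endpoint.

Translate so that $x_0=0$. This changes the required integral only by a unimodular factor, and now $\Omega\subset2B$. By compactness, we can choose $0<a\le1$ such that:

- $B(0,2a)\subset\Omega\cap K_1$;
- if $\operatorname{dist}(x,\partial\Omega)\le a$, then either $B(x,a)\subset K_2$, or $B(x,a)\subset K_1$ and $v\cdot x\ge a$.

**Step 2: there is no approximate solution.** Let $K=K_1\cup K_2$, and let $T(x)=e^{it\cdot x}\mathbf 1_{K_1}(x)$, which is continuous on $K$. We claim that every $h\in C_0(\mathbb R^d)$ satisfies
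$$\beta:=\max\Big\{\|\mu\star h\|_\infty,\ \max_K|h-T|\Big\}\ge e^{-Cm}. \tag{8}$$
We may assume $\beta\le1$. Put $h_0=h\mathbf 1_\Omega$, so that $\mu\star h_0$ is supported in $3B$. There are three kinds of point $x$.

- If $\operatorname{dist}(x,\partial\Omega)>a$, then $(\mu\star h_0)(x)$ is $0$ or $(\mu\star h)(x)$, so its modulus is at most $\beta$.
- If $B(x,a)\subset K_2$, its modulus is again at most $\beta$.
- Otherwise its modulus is at most $2$, and $v\cdot x\ge a$.

For $\lambda>0$, put $h_1=e^{-\lambda v\cdot x}h_0$ and $\mu_1=e^{\lambda v\cdot x}\mu$. Then $\mu_1\star h_1=e^{-\lambda v\cdot x}(\mu\star h_0)$, so
$$\sup_\xi|\hat\mu_1(-\xi)\hat h_1(\xi)|\le\|\mu_1\star h_1\|_1\le C(\beta e^{3\lambda}+e^{-a\lambda}).$$
By (7), there is $y\in B(0,m)$ with $|\hat\mu(t+iy)|\ge e^{-C_0m}$. Let $\psi=e^{-y\cdot x}\mu$, and set
$$g=(e^{-y\cdot x}\mu_1)\star h_1=e^{-\lambda v\cdot x}(\psi\star h_0).$$
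Its Fourier transform is $\hat\mu_1(-\xi+iy)\hat h_1(\xi)$. Lemma 11, applied with $R=2$ to $\mu_1$ and the reflection of $h_1$, gives
$$\|\hat g\|_\infty\le Ce^{4m}(\beta e^{3\lambda}+e^{-a\lambda}). \tag{9}$$
On the other hand, $|h_0-e^{it\cdot x}|\le\beta$ on $B(0,2a)$, and $\|\psi\|\le e^m$. Therefore
$$\big|e^{\lambda v\cdot x-it\cdot x}g(x)-\hat\mu(t+iy)\big|\le\beta e^m\qquad(|x|\le a). \tag{10}$$
Average (10) against a fixed smooth probability density $\rho$ supported in $(a/2)B$. By Paley–Wiener, the Fourier transform of $\rho(x)e^{\lambda v\cdot x-it\cdot x}$ has $L^1$ norm at most $Ce^{a\lambda/2}$. Parseval's identity and (9) now give
$$e^{-C_0m}\le\beta e^m+Ce^{4m+a\lambda/2}\big(\beta e^{3\lambda}+e^{-a\lambda}\big).$$
Take $\lambda=C_1m$, with $C_1$ so large that the term without $\beta$ is at most $e^{-C_0m}/2$. This proves (8).

**Step 3: duality.** Give $C_0(\mathbb R^d)\times C(K)$ the maximum norm. By (8), the point $(0,T)$ has distance at least $e^{-Cm}$ from the subspace $\{(\mu\star h,h|_K):h\in C_0\}$. By Hahn–Banach, a functional of norm at most $e^{Cm}$ vanishes on this subspace and equals $1$ at $(0,T)$.

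Represent the functional by a pair of measures $(-\tau,\sigma)$, with $\sigma$ on $K$. Then $\|\tau\|\le e^{Cm}$ and $\int T\,d\sigma=1$. For every $h\in C_0$,
$$\int h\,d\sigma=\int(\mu\star h)\,d\tau=\int h\,d(\tau*\mu).$$
Thus $\sigma=\tau*\mu$. ∎

### B.2 The Lower Bounds in Theorem 2

Let $\mu$ be a competitor for $\Lambda_t(m;a)$. Divide the measure from Proposition 12 by $e^{Cm}$, and take its real or imaginary part. After enlarging $C$, we obtain a real measure $\sigma$ on $K_1\cup K_2$ with
$$\|\sigma\|\le1,\qquad V(\sigma)\le V(\mu),\qquad\Big|\int_{K_1}e^{it\cdot x}d\sigma\Big|\ge e^{-Cm}. \tag{11}$$
Fix points $x_i\in K_i$.

**Weights.** Take $t=0$ and define
$$\nu^\pm=\tfrac14(\delta_{x_1}+\delta_{x_2})+\tfrac12\big(\sigma^\pm+(1-\|\sigma^\pm\|)\delta_{x_2}\big).$$
The masses that these laws give to $K_1$ differ by at least $e^{-Cm}/2$. Their difference is $(\sigma-\hat\sigma(0)\delta_{x_2})/2$. Its visibility is at most $V(\mu)$, since $|\hat\sigma(0)|\le V(\sigma)$.

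Apply (6), take the supremum over $\mu$, and use Lemma 10. For large $m$ we obtain $\Lambda_0(m)\le C\log n_w(e^{-Cm})$. The additive constant has been absorbed using $\Lambda_0(m)\ge m$. A second use of Lemma 10 gives the stated lower bound.

**Components.** Choose $a'>0$ so small that the sets $K_i'=\{x:B(x,a')\subset K_i\}$ still satisfy (G). Choose $0<t_0\le1/2$ with $|\varphi|\ge1/2$ on $B(0,t_0)$.

Suppose $|\varphi(t)|\ge e^{-m}$ and $|t|\ge t_0$. Take $\sigma$ as in (11) for the sets $K_i'$. Let $h$ be the vector in the direction of $t$ with length $\min(a',1/|t|)$, so that $|1-e^{it\cdot h}|\ge c$. The measures
$$\sigma_i=\sigma|_{K_i'}*\frac{\delta_0-\delta_h}2$$
are supported in $K_i$ and have total integral zero. Set
$$\nu_i^\pm=\sigma_i^\pm+(1-\|\sigma_i^\pm\|)\delta_{x_i},\qquad\nu^\pm=\tfrac12\nu_1^\pm+\tfrac12\nu_2^\pm.$$
Then $V(\nu^+-\nu^-)\le V(\mu)$, while
$$\|(\nu_1^+-\nu_1^-)*q\|_1\ge|\varphi(t)\hat\sigma_1(t)|\ge e^{-Cm}.$$
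As before, $\Lambda_t(m)\le C\log n_f(e^{-Cm})$.

If $|t|<t_0$, then $\Lambda_t(m)\le\Lambda_{t'}(m+1)$ for any $t'$ of length $t_0$. Hence $\Lambda^*(m)\le C\log n_f(e^{-Cm})$ for large $m$. ∎

## C Proof for the Upper Bound

### C.1 Fitting the Mixture

**Lemma 13.** *In time $\mathrm{poly}(n)$ one can compute a law $\tilde\nu$ on $B$ that satisfies $V(\tilde\nu-\nu)\le Cn^{-1/3}$ with probability $0.99$.*

*Proof.* Let $\eta=n^{-1/3}$. Take $\eta^{1/\alpha}$-nets $\Theta$ of $B$ and $\Xi$ of $B(0,\eta^{-1/\alpha})$, both of polynomial size. Let $\varphi_n$ be the empirical characteristic function of the sample. Among laws on $\Theta$, choose $\tilde\nu$ to minimize the largest absolute value of the real and imaginary parts of $\hat{\tilde\nu}\varphi-\varphi_n$ on $\Xi$. This is a linear program.

By Hoeffding's inequality, $|\varphi_n-\hat\nu\varphi|\le C\eta$ on $\Xi$ with probability $0.99$. By (N), rounding $\nu$ to $\Theta$ changes $\hat\nu\varphi$ by at most $A\eta$. So the optimal value is at most $C\eta$, and $|(\hat{\tilde\nu}-\hat\nu)\varphi|\le C\eta$ on $\Xi$. Since $\hat{\tilde\nu}-\hat\nu$ is bounded and Lipschitz, (3) extends this bound to $\mathbb R^d$. ∎

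### C.2 Cutting the Fitted Law

**Lemma 14.** *Let $\nu=\sum_iw_i\nu_i$, with the $\nu_i$ supported in compact sets $S_i\subset B$ at mutual distance at least $\Delta$, where $0<\Delta\le1$. Put $r=\Delta/100$. There are constants $c,C$, depending only on $d,q,\Delta$, such that the following hold for $M\ge1$ and $\zeta=Ce^{-cM}$.*

*If a law $\tilde\nu$ on $B$ satisfies $V(\tilde\nu-\nu)<e^{-\Lambda_0(M)}$, then:*

*(i) $\tilde\nu(E)\le\nu(E^{2r})+\zeta$ and $\nu(E)\le\tilde\nu(E^{2r})+\zeta$ for all Borel $E\subset B$;*

*(ii) $|\tilde\nu(S_i^{3r})-w_i|\le\zeta$.*

*If $V(\tilde\nu-\nu)<e^{-\Lambda^*(M)}$, then also:*

*(iii) $\|(\tilde\nu|_{S_i^{3r}})*q-w_if_i\|_1\le\zeta$.*

*Proof.* Let $\mu=\tilde\nu-\nu$, and call $t$ *good* if $V(\mu)<e^{-\Lambda_t(M)}$. For good $t$, the measure $\mu/2$ cannot be a competitor, so $|\hat\mu|\le2e^{-M}$ on $B(t,M)$.

For Borel $U\subset2B$, let $\chi_U$ be the convolution of $\mathbf 1_U$ with the $N(0,I/M)$ density. For good $t$, Fourier inversion gives
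$$\Big|\int\chi_Ue^{it\cdot x}d\mu\Big|\le C\int|\hat\mu(t-\xi)|e^{-|\xi|^2/(2M)}d\xi\le Ce^{-M/4}. \tag{12}$$
Also, $\chi_U(x)$ is within $Ce^{-cM}$ of $1$ if $B(x,r)\subset U$, and within $Ce^{-cM}$ of $0$ if $B(x,r)$ misses $U$. Taking $t=0$ and $U=E^r$ proves (i).

By (i), the complement of $\bigcup_jS_j^{3r}$ has $|\mu|$-mass at most $Ce^{-cM}$. Take $U=S_i^{4r}$. On that union, $\chi_U$ is within $Ce^{-cM}$ of the indicator of $S_i^{3r}$. So (12) shows that $\mu_i=\mu|_{S_i^{3r}}$ satisfies $|\hat\mu_i(t)|\le Ce^{-cM}$ for good $t$. The case $t=0$ is (ii).

Under the stronger hypothesis, every $t$ with $|\varphi(t)|\ge e^{-M}$ is good. At all other $t$ we have $|\hat\mu_i\varphi|\le2e^{-M}$. Hence $V(\mu_i)\le Ce^{-cM}$, and Lemma 7 gives (iii). ∎

### C.3 Full Algorithm

Let $\Delta=\min\{1,\operatorname{dist}(K_1,K_2)\}$ and $r=\Delta/100$. Compute $\tilde\nu$ by Lemma 13, and output
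$$\tilde w_i=\tilde\nu(K_i^{3r}),\qquad\tilde f_i=\tilde w_i^{-1}\,(\tilde\nu|_{K_i^{3r}})*q.$$
Take $M=C\log(1/\varepsilon)$ so that $\zeta\le\varepsilon^4$. If $n\ge e^{C\Lambda_0(M)}$, then Lemmas 13 and 14 give $|\tilde w_i-w_i|\le\varepsilon$. Moreover $\Lambda_0(M)\le C\Lambda_0(\log(1/\varepsilon))$ by Lemma 10. If $n\ge e^{C\Lambda^*(M)}$ and $w_i\ge\varepsilon$, then $\|\tilde f_i-f_i\|_1\le2\zeta/w_i\le\varepsilon$. This completes the proof of Theorem 2. ∎

## D Proof of the Equivalence

**Proposition 15.** *For large $m$, $\Lambda_0(m)\asymp m+\log n_{\rm dec}(1/m)$.*

*Proof.* With $e^{C\Lambda_0(M)}$ samples, Lemma 13 gives a law $\tilde\nu$ with $|\hat{\tilde\nu}-\hat\nu|\le2e^{-M}$ on $B(0,M)$.

In the dual formula for $W_1$, it suffices to use $1$-Lipschitz functions that are bounded by $1$ and supported in $2B$. Fix a Schwartz probability density whose Fourier transform is supported in $B$, and rescale it to width $1/M$. Convolving a test function with this kernel changes it by at most $C/M$. Hence
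$$W_1(\tilde\nu,\nu)\le C/M+CM^de^{-M}.$$
Take $M=Cm$ and use Lemma 10. This gives $\log n_{\rm dec}(1/m)\le C\Lambda_0(m)$, and we already know that $m\le\Lambda_0(m)$.

For the converse, let $m$ be an integer and let $\mu$ be a competitor for $\Lambda_0(m;1/2)$. Take a smooth probability density $\rho$ supported in $B(0,1/(2m))$ with $\|\nabla\rho\|_1\le Cm$. On $B(0,m)$ we have $|\hat\rho|\ge\cos(1/2)\ge1/e$.

The measures $\mu_j=\mu*\rho^{*j}$, for $0\le j\le m$, are supported in $B$, and
$$1\ge\|\mu_0\|\ge\dots\ge\|\mu_m\|\ge e^{-2m}.$$
So $\|\mu_{j+1}\|\ge e^{-2}\|\mu_j\|$ for some $j<m$. Either the real or the imaginary part $\sigma$ of $\mu_j/\|\mu_j\|$ then satisfies
$$\|\sigma\|\le1,\qquad\|\sigma*\rho\|_1\ge1/20,\qquad V(\sigma)\le e^{2m}V(\mu).$$
The function $g=\rho\star\operatorname{sign}(\sigma*\rho)$ is bounded by $1$ and $Cm$-Lipschitz, and $\int g\,d\sigma\ge1/20$.

Suppose $V(\sigma)\le1/40$, and set $\nu^\pm=\sigma^\pm+(1-\|\sigma^\pm\|)\delta_0$. Then $\nu^+-\nu^-=\sigma-\hat\sigma(0)\delta_0$ has visibility at most $2V(\sigma)$. The integral of $g$ against it is at least $1/40$, so $W_1(\nu^+,\nu^-)\ge c/m$. By (6), after decreasing $c$,
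$$\log(1/V(\mu))\le Cm+C\log n_{\rm dec}(c/m).$$
This inequality is immediate if $V(\sigma)>1/40$. Take the supremum over $\mu$, replace $m$ by $\lfloor cm\rfloor$, and apply Lemma 10. ∎

For a unit vector $v$, an integer $k\ge1$ and $0<a\le1$, define
$$b_{k,a}=\Big(\frac{\delta_{av/k}-\delta_{-av/k}}2\Big)^{*k},\qquad|\hat b_{k,a}(\xi)|=\Big|\sin\frac{av\cdot\xi}k\Big|^k\le\min\Big(1,\frac{|\xi|}k\Big)^k. \tag{13}$$

*Proof of Theorem 1.* The first assertion follows from Theorem 2 and Proposition 15.

Let the noise be analytic. Then $|\varphi(t)|\ge e^{-m}$ implies $|t|\le Cm$, so $\Lambda_t(m)\le\Lambda_0((C+1)m)$. By Lemma 10, $\Lambda^*\asymp\Lambda_0$, and hence $\log n_f\asymp\log n_w$.

It remains to drop the term $\log(1/\varepsilon)$. The measures $2b_{k,1}^\pm$ are probability laws whose supports are $2/k$ apart, and (13) gives $V(b_{k,1})\le Ce^{-ck}$. Taking $k=\lfloor m/2\rfloor$ in (6) shows that $\log n_{\rm dec}(1/m)\ge cm$ for large $m$. ∎

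## E Explicit Criteria and Rates

### E.1 Proof of Theorem 3

By Theorem 2, the two polynomial bounds are equivalent to $\Lambda_0(m)=O(m)$ and $\Lambda^*(m)=O(m)$, respectively.

**Sufficiency.** Suppose $\operatorname{cap}E(t,L)\ge1/C_0$, where $C_0,L\ge1$. Let $\mu$ be a competitor for $\Lambda_t(L)$, and put $F(s)=\hat\mu(t+Ls)$. Its Taylor polynomial $P$ of degree less than $k$ satisfies $|F-P|\le(eL/k)^k$ on $B$.

On $E(t,L)$ we have $|F|\le e^LV(\mu)$. The definition of capacity gives $\max_B|P|\le C_0^k\max_{E(t,L)}|P|$. Thus
$$e^{-L}\le\max_B|F|\le C_0^ke^LV(\mu)+2(C_0eL/k)^k.$$
With $k=\lceil e^3C_0L\rceil$, the last term is at most $e^{-L}/2$. Hence $\Lambda_t(L)\le CL$. Taking $L$ to be a large multiple of $m$ proves sufficiency in both parts.

**Necessity.** Fix a smooth probability density $\rho$ on $B/2$. For some $C_\rho\ge1$,
$$|\hat\rho(z)|\le\min(1,C_\rho/|z|)\,e^{|\operatorname{Im}z|/2}.$$
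Suppose $L\ge\kappa\ge2eC_\rho$ and $\operatorname{cap}E(t,L)<e^{-\kappa}$. Choose a polynomial $P$ that witnesses this, and put $p=(\deg P)^{-1}\log|P|$. Then $p\le-\kappa$ on $E(t,L)$ and $\max_{D(0,1)}p=0$. The maximum principle on complex lines gives $p(z)\le\log^+|z|$. By Lemma 8, some $s_0\in B(0,1/\kappa)$ has $p(s_0)\ge-C\log\kappa$.

Put $\xi_0=t+Ls_0$ and $N=L/(2eC_\rho)$, so that $L/\kappa\le N\le L$. Define
$$u(z)=\frac L\kappa\,p\Big(\frac{z-t}L\Big)+N\log\Big|\hat\rho\Big(\frac{z-\xi_0}N\Big)\Big|.$$
If $|z-t|\le L$, then $u(z)\le|\operatorname{Im}z|/2$. If moreover $z$ is real and $|\varphi(z)|\ge e^{-N}$, then $u(z)\le-L$.

If $|z-t|>L$, then $|z-\xi_0|\ge|z-t|/2$. The second term of $u$ is then at most
$$|\operatorname{Im}z|/2-N-N\log(|z-t|/L),$$
so $u(z)\le|\operatorname{Im}z|/2-N$.

Lemma 9 therefore applies with $a=1$. Since $u(\xi_0)\ge-C(L/\kappa)\log\kappa$ and $|\xi_0-t|\le L/\kappa$, it gives
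$$\Lambda_t(m)\ge c_1L-C_1\qquad\text{for }m=C_1L(\log\kappa)/\kappa, \tag{14}$$
with constants independent of $\kappa$, $L$ and $t$.

Now assume $\Lambda^*(m)\le C_*m$ for all $m\ge1$. Fix $\kappa$ so large that $C_*C_1(\log\kappa)/\kappa\le c_1/2$. Then (14) is impossible when $L$ is large and $|\varphi(t)|\ge e^{-m}$. For such $L$ and $t$, we conclude that $\operatorname{cap}E(t,L)\ge e^{-\kappa}$. This proves (b). The same argument with $t=0$ proves (a). ∎

### E.2 Proof of Corollary 4

For the upper bounds, let $\mu$ be a competitor for $\Lambda_t(m)$, where $|\varphi(t)|\ge e^{-m}$ and $m$ is large.

(a) We have $|\varphi|\ge1/2$ on a fixed ball about the origin. So (7) gives $\Lambda_0(m)\le Cm\log m$. For analytic noise, $\Lambda^*\asymp\Lambda_0$ was shown in Appendix D.

Suppose the noise has an exponential moment. For $N\ge1$, the restriction $q_N$ of $q$ to $B(0,C_0N)$ satisfies $\|q-q_N\|_1\le e^{-N}$, for a suitable $C_0\ge1$. By (7), some $y$ with $|y|\le1/(4C_0)$ has $|\hat\mu(t+iy)|\ge e^{-Cm\log m}$. Lemma 11, applied to $\mu$ and $q_N$, gives
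$$e^{-Cm\log m}(e^{-m}-e^{-N})\le e^{N/2}\big(V(\mu)+e^{-N}\big).$$
If $N$ is a large multiple of $m\log m$, this forces $V(\mu)\ge e^{-N}$.

(b) By (7), some $y$ with $|y|\le m$ has $|\hat\mu(t+iy)|\ge e^{-Cm}$. Lemma 11, applied to $\mu$ and $q$, gives $V(\mu)\ge e^{-Cm}$.

(c) Let $0<T\le m$. There is $t'$ with $|t'-t|\le T$ such that $B(t',T)\subset B(0,\max(|t|,T))$. On this ball, $|\varphi|\ge e^{-m-\omega(T)}$. So (7) gives $\Lambda^*(m)\le C\Psi(m)$.

Conversely, fix $a$, and let $k=\lceil m\rceil$ and $\mu=e^{-k}b_{k,a}$. Evaluating (13) at $\xi=kv$ shows that $\mu$ is a competitor for $\Lambda_t(Cm;a)$ whenever $|t|\le1$. Also,
$$\log\frac1{V(\mu)}\ge k+\inf_{0<T\le k}\Big\{\omega(T)+k\log\frac kT\Big\}\ge\Psi(m).$$
By Lemma 10, $\Psi\asymp\Lambda_0\asymp\Lambda^*$. This proves the upper bounds, and it shows that $\Psi(Cm)\asymp\Psi(m)$.

For the lower bounds, take a line through interior points of $K_1$ and $K_2$, and let $v$ be its direction. The traces of the two regions on this line satisfy (G) in dimension one. Apply Proposition 12 on the line to this $\mu$, with $t=0$ and with $t=t_0v$. The constructions of Section B.2 then give $\log n_w\ge c\Psi(m)$ and $\log n_f\ge c\Psi(m)$. ∎

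## F Extension to Unknown Regions

### F.1 Proof of Theorem 5

Let $S_i=\operatorname{supp}\nu_i$ and $r=\Delta/100$. Compute $\tilde\nu$ so that Lemma 14 holds with $\zeta\le\varepsilon^4$. Partition $B$ into $O(1)$ cells of diameter at most $r$. Call a cell *heavy* if its $\tilde\nu$-mass is at least $\varepsilon^3$. Join two heavy cells if their distance is at most $\Delta/2$. The algorithm restricts $\tilde\nu$ to each connected group of heavy cells and proceeds as in Section C.3.

By Lemma 14(i), every heavy cell meets some $S_i^{3r}$, and so lies in $S_i^{4r}$. Cells attached to different indices are at distance at least $\Delta-8r>\Delta/2$, so they are not joined.

For $x\in S_i$, the same lemma gives $\tilde\nu(B(x,3r))\ge\varepsilon-\zeta$. Hence some heavy cell meets $B(x,3r)$. Any two points of the connected set $S_i$ are linked by a chain in $S_i$ with steps at most $r$. Heavy cells attached to consecutive points of the chain are within $7r$ of each other. So the heavy cells attached to $i$ form exactly one group.

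This group differs from $S_i^{3r}$ by a set of $\tilde\nu$-mass $O(\varepsilon^3)$. Since $w_i\ge\varepsilon$, parts (ii) and (iii) of Lemma 14 finish the proof. ∎

### F.2 Proof of Theorem 6

In this section, constants depend only on $A$ and $\Delta$.

**Queries.** Let $r_0=1/(2A^{1/4})$. Condition 1 gives $|\varphi|\ge1/2$ on $B(0,r_0)$.

Let $k=\lceil C\log(1/\varepsilon)\rceil$. For an interval $J$, let $P_J(y)$ be the probability that the average of $k$ independent signs of mean $y$ lies in $J$. This is a polynomial of degree at most $k$. For $|y|\le1$, put
$$\chi_J(y)=P_J\Big(\frac k{r_0}\sin\frac{r_0y}k\Big).$$
The argument of $P_J$ lies in $[-1,1]$ and is within $k^{-2}$ of $y$. So $0\le\chi_J\le1$. By Hoeffding's inequality, $|\chi_J-\mathbf 1_J|\le\varepsilon^3$ at distance at least $\Delta/8$ from the endpoints of $J$.

Moreover, $\chi_J(y)=\sum_{|j|\le k}c_je^{ijr_0y/k}$ with $\sum|c_j|\le(1+k/r_0)^k$. For $u\in B$, the quantities
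$$\int\chi_J(u\cdot x)\,d\nu,\qquad\int\chi_J(u\cdot x)\,xx^\top d\nu \tag{15}$$
are therefore linear combinations of values of $\hat\nu=\hat f/\varphi$ and of its Hessian on $B(0,r_0)$.

Replace $\hat f$ by the empirical characteristic function and take real parts. This gives unbiased estimates of (15). By condition 1, each entry has variance at most $C(1+k/r_0)^{2k}/n$. So $d^2(1/\varepsilon)^{C\log\log(1/\varepsilon)}$ samples estimate (15) to within $\varepsilon^3$, in operator norm for the matrix, with failure probability at most $\varepsilon$. We make $O(1)$ such queries, each with fresh samples, and condition on their success.

**The test.** For a pair $(u,s)$, let $p_0$ and $p_1$ be the first integral in (15) for
$$J_0=[s-3\Delta/8,\ s+3\Delta/8]\qquad\text{and}\qquad J_1=(s,\infty).$$
*Accept* the pair if the estimates satisfy $\tilde p_0\le\varepsilon^2$ and $\Delta/2\le\tilde p_1\le1-\Delta/2$.

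If the pair is accepted, the slab $|u\cdot x-s|\le\Delta/4$ has mass $O(\varepsilon^2)$. The halfspace $H=\{u\cdot x>s\}$ then has mass $\tilde p_1+O(\varepsilon^2)$. By condition 3, each $\nu_i$ has all but $O(\varepsilon^2)$ of its mass on one side of the boundary. The bounds on $\tilde p_1$ force the two sides to differ. So $H$ and $(\tilde p_1,1-\tilde p_1)$ are a correct output.

**The search.** Let $\theta=\Delta^3/64$. Start from the pairs $(0,s)$, with $s$ in a $\Delta/4$-net of $[-1,1]$. At a rejected pair, let $\Sigma$ be the second moment matrix of the law $\chi_{J_0}(u\cdot x)\nu/p_0$ if $\tilde p_0>\varepsilon^2$, and of $\nu$ otherwise. The queries give a symmetric estimate $\tilde\Sigma$ with error $O(\varepsilon)\le\theta/4$.

Let $Y$ be the span of the eigenvectors of $\tilde\Sigma$ with eigenvalue at least $\theta/2$. Since $\operatorname{tr}\Sigma\le1$, we have $\dim Y\le4/\theta$. For each $y$ in a $\sqrt\theta/4$-net of the unit ball of $Y$, create the child $(u',s)$, where $u'$ is the projection of $u+y$ onto $B$. Explore this tree to depth $\lceil16/\theta\rceil+1$, stopping at the first accepted pair. The tree has $O(1)$ nodes.

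**Some pair is accepted.** Consider a rejected pair with $|s-b|\le\Delta/4$ and $|z|\le1$, where $z=v-u$. Let $S=\{x:|z\cdot x|\ge\Delta/4\}$. On $\operatorname{supp}\nu\setminus S$, the number $u\cdot x-s$ has the correct sign and has modulus greater than $\Delta/2$.

If $\tilde p_0>\varepsilon^2$, the reweighted law gives mass at most $\varepsilon^3/p_0\le1/2$ to the complement of $S$. Otherwise $\tilde p_1\notin[\Delta/2,1-\Delta/2]$. Since $|p_1-w_1|\le\nu(S)+\varepsilon^3$, this forces $\nu(S)\ge\Delta/4$. In both cases $z^\top\Sigma z\ge\theta$.

Let $z_Y$ be the projection of $z$ onto $Y$. Then
$$3\theta/4\le z^\top\tilde\Sigma z\le\theta/2+2|z_Y|^2,$$
so $|z_Y|^2\ge\theta/8$. For the net point $y$ closest to $z_Y$,
$$|v-u'|^2\le|z-y|^2=|z|^2-|z_Y|^2+|z_Y-y|^2\le|z|^2-\theta/16.$$
At the root, $|z|=1$. This decrease can occur at most $16/\theta$ times, so the search accepts a pair. ∎

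## G Proofs for the Lemmas

**Proof of Lemma 7.** The first inequality is immediate. Let $g=\mu*q$, and let $\gamma$ be the $N(0,s^2I)$ density, with $0<s\le1$. Condition (N), Markov's inequality and Fourier inversion give
$$\|g-g*\gamma\|_1\le Cs^\alpha,\qquad\int_{|x|>1/s}|g*\gamma|\le Cs^\alpha,\qquad\|g*\gamma\|_\infty\le Cs^{-d}V(\mu).$$
Thus $\|g\|_1\le C(s^\alpha+s^{-2d}V(\mu))$. Take $s=(V(\mu)/2)^{1/(\alpha+2d)}$, or let $s\to0$ if $V(\mu)=0$. ∎

**Proof of Lemma 8.** We may take $t=0$ and $M=0$. By the two-constants theorem, there is an absolute $\theta>0$ with the following property: a subharmonic function that is nonpositive on $|z|\le2$ has maximum on $|z|\le1$ at most $\theta$ times its maximum on $[-1,1]$.

Put $r'=r/\sqrt d$. The cube $[-r',r']^d$ lies in $B(0,r)$, and the polydisc of radius $2r'$ lies in $D(0,2R)$. Applying the theorem one coordinate at a time gives
$$\max_{D(0,r')}u\le\theta^d\max_{B(0,r)}u.$$
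The three-circles theorem on complex lines through the origin, with radii $r'$, $R$ and $2R$, gives
$$\max_{D(0,R)}u\le\frac{\log2}{\log(2R/r')}\max_{D(0,r')}u.$$
Combine the two inequalities. ∎

**Proof of Lemma 9.** Take $G$ from (5), with $z_0=\xi_0$. For $0<r\le1$, the mean value inequality for $|G|^2$ gives
$$|G(z)|\le Cr^{-d}(1+|z-\xi_0|)^{d+1}\max_{D(z,r)}e^u.$$
Fix a smooth probability density $\rho$ on $(a/2)B$, and put $F(z)=G(z)\hat\rho(z-\xi_0)$. Then $F(\xi_0)=e^{u(\xi_0)}$, and for every $k$,
$$|F(z)|\le C_kr^{-d}(1+|z-\xi_0|)^{-k}e^{a|\operatorname{Im}z|/2}\max_{D(z,r)}e^u. \tag{16}$$
Take $r=1$. By Paley–Wiener, $F=\hat g$ for a smooth $g$ supported in $aB$. Fourier inversion gives $\|g\|_\infty\le C$, so $\|g\|_1\le C_0$. Let $\sigma=g/C_0$. It remains to bound $V(\sigma)$.

Let $0<s\le1$ be a constant to be chosen, and fix a real $\xi$. If $|\varphi(\xi)|\le2e^{-sN}$, then $|\hat\sigma(\xi)\varphi(\xi)|\le2e^{-sN}$.

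Otherwise, put $r=(e^{-sN}/(2A))^{1/\alpha}$. By (3), $|\varphi|\ge e^{-N}$ on $B(\xi,r)$, so $u\le-N$ there. Lemma 8, with $R=r$ and $M=1$, gives $u\le1-c_1N$ on $D(\xi,r)$, where $c_1$ depends only on $d$. By (16),
$$|F(\xi)|\le Ce^{(ds/\alpha-c_1)N}.$$
Choose $s=\min\{1,c_1\alpha/(2d)\}$. ∎

**Proof of Lemma 10.** Let $\mu$ be a competitor for $\Lambda_t(\kappa m)$. Since $\hat\mu$ is entire and $\varphi\ne0$ near the origin, $V(\mu)>0$. Write $V(\mu)=e^{-N}$. By (7), some $\xi_0\in B(t,m)$ has $|\hat\mu(\xi_0)|\ge e^{-C_0m}$.

Put $\theta=\min\{a/2,1/(2C_0)\}$ and $u=\theta\log|\hat\mu|$. Then $u\le a|\operatorname{Im}z|/2$ and $u(\xi_0)\ge-m/2$. Wherever $|\varphi|\ge e^{-\theta N/2}$, we have $|\hat\mu|\le e^{-N/2}$, and hence $u\le-\theta N/2$.

Lemma 9 gives a measure $\sigma$ on $aB$ with $\|\sigma\|\le1$, $|\hat\sigma(\xi_0)|\ge ce^{-m/2}$ and $V(\sigma)\le Ce^{-cN}$. For large $m$ it is a competitor for $\Lambda_t(m;a)$, so $\Lambda_t(m;a)\ge cN-C$. Take the supremum over $\mu$, and absorb the additive constant using $\Lambda_t(m;a)\ge1$. ∎

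**Proof of Lemma 11.** For $z\in\mathbb C$, put $F(z)=\hat\mu(\xi+zy)$ and $H(z)=\hat\sigma(\xi+zy)$. Both are bounded by a multiple of $e^{b|\operatorname{Im}z|}$, where $b=R|y|$. We may assume that neither vanishes identically. By (4),
$$\log|F(i)|\le b+P_F(i). \tag{17}$$
We claim that the same Poisson kernel controls $H$ at the real point $0$:
$$\log|H(0)|\le b+P_H(i). \tag{18}$$
Let $\lambda$ be the spherical probability measure on $\mathbb C$, with density $\pi^{-1}(1+|z|^2)^{-2}$. It is radial, and $\int|\operatorname{Im}z|\,d\lambda=1$. Subharmonicity and (4) give
$$\log|H(0)|\le\int\log|H|\,d\lambda\le b+\int P_H\,d\lambda.$$
The map $z\mapsto(z-i)/(z+i)$ is a rotation of the Riemann sphere, so it preserves $\lambda$. It takes the upper half-plane to the unit disc and $i$ to $0$. The function $P_H$ is harmonic and bounded above on the upper half-plane. By the mean value property, its integral there against $\lambda$ is $P_H(i)/2$. The lower half-plane contributes the same amount, by symmetry. This proves (18).

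Finally, $P_F(i)+P_H(i)$ is an average of $\log|FH|$ over $\mathbb R$. Adding (17) and (18) gives
$$\log|F(i)H(0)|\le2b+\log\sup_{\mathbb R}|FH|\le2R|y|+\log\sup_{\mathbb R^d}|\hat\mu\hat\sigma|.$$
∎
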